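# Testing for Stable Windows: The Exact Cost of an Unknown Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is stable on a window if it stays within a prescribed tolerance throughout that window. We ask how much harder it is to establish stability somewhere in a family of windows than on a single window given in advance. For smooth signals we determine the minimax separation, including its constant. The search multiplies the required sample size by a factor that depends only on the geometry of the windows. The factor is 1 for time intervals and 2 as soon as the stable period may be interrupted once, also under locally stationary errors. On a $q$-dimensional domain it is $2q/(q+1)$ for balls and $2-1/q$ for polytopes, and every intermediate value occurs. The underlying result is a finite-sample theorem for arbitrary families of sets, which expresses the optimal margin through the parts of the windows that other windows do not cover.

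## 1 Introduction

Evidence that a process is under control is often needed on only part of its domain, and it is not known beforehand on which part. Blood pressure should remain in a target range for ten minutes. A plant should run within specification for eight hours, possibly in two shifts. A coated sheet should contain a disc or a square of given size on which its thickness is acceptable. In each case the data must both find a window and show that the signal is stable on it.

For the time series model

$$X_{i,n}=\mu(i/n)+\varepsilon_{i,n},\qquad i=1,\dots,n, \tag{1}$$

Heinrichs (2026a) formalized this task through a minimax deviation over intervals of length $\delta$. For a general family $\mathcal W$ of windows, and after a known reference has been subtracted from $\mu$, this functional is

$$d_\infty=\inf_{W\in\mathcal W}\ \sup_{x\in W}|\mu(x)|. \tag{2}$$

Rejecting $H_0:d_\infty\ge\Delta$ establishes that some window is stable at tolerance $\Delta$. We ask what the infimum in (2) costs. How many more observations are needed because the window is unknown, and which property of $\mathcal W$ decides this?

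Earlier work does not answer this question. Heinrichs (2026a) calibrates a plug-in statistic by an extreme value approximation, building on Bücher et al. (2021). Heinrichs (2026b) shows that a bounded number of points suffices to witness all unstable intervals, which gives a bounded critical value. Both papers address level and consistency for intervals, and the number of witnesses is unbounded for the other families above. Reeve et al. (2023) select a set from a Vapnik–Chervonenkis class on which a regression function exceeds a threshold, and obtain optimal rates for its probability mass. Sharp constants are known for a single supremum (Lepski, 1993; Donoho, 1994; Lepski and Tsybakov, 2000). Scan problems (Arias-Castro et al., 2005; Addario-Berry et al., 2010) also involve a search over sets, but their null hypothesis is pure noise and evidence can be averaged over a window. In (2), one point disqualifies a window.

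Our contribution is the sharp separation boundary for (2). The search multiplies the required sample size by the following factors.

| Windows | Factor |
|---|---|
| Intervals of length $\delta$ (benchmark) | $1$ |
| Unions of at most $k\ge2$ intervals of total length $\delta$ | $2$ |
| Translates of a ball in $\mathbb R^q$ | $2q/(q+1)$ |
| Translates of a convex polytope in $\mathbb R^q$ | $2-1/q$ |

Thus an unknown disc costs one third more data than a known one, and an unknown square costs one half more.

The technical contribution is a theorem for Gaussian means indexed by a finite set. For every family of polynomially many windows, it determines up to a lower-order term the margin needed to certify a stable window with familywise error control. The optimal procedure screens the windows by signs and then derives Bonferroni weights from a covering of the surviving windows.

Section 2 states the assumptions, and Section 3 gives the separation boundary. Section 4 develops the general theory. All proofs are in Section 5.

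## 2 Stable-window Target and Assumptions

### 2.1 Model and Hypotheses

To treat all dimensions together, we first consider the white noise model

$$\mathrm dX(x)=\mu(x)\,\mathrm dx+\sigma n^{-1/2}\,\mathrm dB(x),\qquad x\in[0,1]^q, \tag{3}$$

where $B$ is a Brownian sheet. We return to (1) in Section 3.2.

For $f\in C^2(\mathbb R^q)$, let $[f]$ be the Lipschitz constant of the Hessian in operator norm. Equivalently, $[f]$ is the essential supremum of the norm of the third derivative. As in Heinrichs (2026a), the mean has a Lipschitz second derivative. Specifically, it belongs to

$$\Sigma=\{\mu\in C^2(\mathbb R^q):[\mu]\le L,\ \|\mu\|_\infty\le L_0\}.$$

The constants $L,\sigma>0$ are known, and $L_0>\Delta>0$. The testing risk at separation $\rho$ is

$$R_n(\rho)=\inf_{\phi}\Big\{\sup_{\mu\in\Sigma:\,d_\infty\ge\Delta}\mathbb E_\mu\phi+\sup_{\mu\in\Sigma:\,d_\infty\le\Delta-\rho}\mathbb E_\mu(1-\phi)\Big\},$$

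where the infimum runs over all randomized tests.

### 2.2 Families of Windows

All windows lie in a fixed compact cube $I\subset(0,1)^q$, which excludes boundary effects.

A convex body $W_0$ has *type* $p\in[1,2]$ if two conditions hold. First, either $p=1$ or its outer unit normal is Hölder continuous of order $p-1$. Second, in some affine coordinates $y=(y',y_q)$ and for some $c,C>0$,

$$\{-c\le y_q\le -C|y'|^p\}\subset W_0\subset\{y_q\le -c|y'|^p\}. \tag{4}$$

Polytopes have type 1, with the origin at a vertex. Bodies with a Lipschitz normal have type 2, with the origin at a point of contact with an enclosing ball. For $1<p<2$, the $\ell_p$-ball has type $p$, with the origin at a pole.

**Assumption 1.** *The family $\mathcal W$ and its exponent $\kappa$ are one of the following, where $0<\delta<|I|$.*

- **(A)** *A single closed window with non-empty interior, or, for $q=1$, all closed intervals of length $\delta$. Here $\kappa=0$.*
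- **(B)** *For $q=1$ and fixed $k\ge2$, all unions of at most $k$ disjoint closed intervals of total length $\delta$. Here $\kappa=1$.*
- **(C)** *For $q\ge2$, all translates within $I$ of a convex body $W_0\subset\operatorname{int}I$ of type $p$. Here $\kappa=(q-1)/(q-1+p)$.*

## 3 The Separation Boundary

### 3.1 The Sharp Constant

Smoothness enters through the optimal recovery constant

$$c_q=\inf\{\|f\|_{L^2(\mathbb R^q)}:[f]\le1,\ f(0)=1\},$$

familiar from sup-norm estimation (Donoho, 1994). Define

$$h_n=\bigg(\frac{q\,\sigma^2}{2(6+q)c_q^2L^2}\cdot\frac{(1+\kappa)\log n}{n}\bigg)^{1/(6+q)},\qquad \rho_n=2Lh_n^3. \tag{5}$$

**Theorem 1 (Sharp separation boundary).** *In model (3), under Assumption 1, for every $\epsilon\in(0,1)$,*

$$R_n\big((1+\epsilon)\rho_n\big)\to0\qquad\text{and}\qquad R_n\big((1-\epsilon)\rho_n\big)\to1.$$

By (5), a separation that is attainable with $n$ observations for a known window requires $(1+\kappa+o(1))n$ observations when the window is unknown. This gives the table in the introduction. Case (A) serves as the benchmark, and the new phenomena occur in (B) and (C). The test also reports a window, and the probability that it reports an unstable one tends to zero uniformly over $\Sigma$.

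The exponent has a simple interpretation. One violation can be hidden among $M$ locations up to a height of $\sqrt{2\log M}$ standard errors. If $N$ windows each have their own $M$ locations, the noise lowers one of the $N$ violations by a further $\sqrt{2\log N}$. The geometry determines the trade-off between $N$ and $M$. In the plane, $N$ squares can each own an area of order $N^{-2}$ near a corner, whereas $N$ discs can only each own an area of order $N^{-3}$.

### 3.2 Locally Stationary Errors

**Assumption 2.** *On a suitable probability space, there are independent centered Gaussian variables $V_{i,n}$ with variances at most $\sigma^2$ such that*

$$\max_{j\le n}\Big|\sum_{i\le j}(\varepsilon_{i,n}-V_{i,n})\Big|=O_{\mathbb P}(n^{3/7}).$$

This covers centered locally stationary errors $\varepsilon_{i,n}=H(i/n,\mathcal F_i)$ whose local long-run variance is at most $\sigma^2$. It suffices that $H$ has bounded fourth moments, is $L^2$-Lipschitz in time, and has $L^4$ physical dependence measure $O(j^{-3})$ at lag $j$. Theorem 3.1 of Mies and Steland (2023) then gives such a coupling with error $O_{\mathbb P}(n^{2/5}\sqrt{\log n})$.

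**Theorem 2 (Time series).** *Consider model (1), a family (A) or (B) with $q=1$, and $\epsilon\in(0,1)$. There is a non-randomized test, depending on the error distribution only through $\sigma$, with the following property. Under Assumption 2, both of its error probabilities at separation $(1+\epsilon)\rho_n$ tend to zero uniformly over $\Sigma$. Conversely, for independent $\mathcal N(0,\sigma^2)$ errors, $R_n((1-\epsilon)\rho_n)\to1$.*

Hence the first permitted interruption doubles the sample size, and any fixed number of further interruptions is free. These statements are first-order asymptotics for stability around a known reference. We do not treat derivative-based stability.

## 4 Certification Theory for General Families

### 4.1 Private Parts

Let $V$ be a set of $m$ points, and let $\mathcal W$ be any non-empty family of subsets. We observe $Y_i\sim\mathcal N(\theta_i,1)$ for $i\in V$. We assume that $V$ is partitioned into $\chi$ known classes, within each of which the observations are independent. A point is *violating* if $\theta_i\ge0$.

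The *private part* of $W_j$ in a list $W_1,\dots,W_N$ is $W_j\setminus\bigcup_{i\ne j}W_i$. Write $\ell(x)=\sqrt{2\log x}$ and define

$$M(N)=\max_{W_1,\dots,W_N\in\mathcal W}\ \min_j\Big|W_j\setminus\bigcup_{i\ne j}W_i\Big|,\qquad \Lambda(\mathcal W)=\max_{N:\,M(N)\ge1}\big\{\ell(N)+\ell(M(N))\big\}, \tag{6}$$

with $\max\emptyset=0$. Private parts are disjoint, so $NM(N)\le m$. The profile $M(\cdot)$ is a scale-sensitive relative of the star number of Hanneke and Yang (2015).

### 4.2 Screening and Exchange

For $\alpha\in(0,1)$, put

$$J=\lfloor\log_2m\rfloor+1,\qquad D=\log_2(2\chi|\mathcal W|/\alpha),\qquad A=2\chi(J+1)D/\alpha.$$

Carry out the following steps in each class, using the traces of the windows on that class.

1. Let $\mathcal F$ consist of the windows on which all $Y_i$ are negative. If $\mathcal F$ is empty, certify nothing.
2. For $\nu=0,\dots,J$, choose a list of $2^\nu$ members of $\mathcal F$, with repetitions allowed. Replace single entries by other members of $\mathcal F$ as long as this increases the size of the union. Call the final union $U_\nu$. All choices depend only on $\mathcal F$.
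3. Certify $i$ if, for some $\nu$, we have $i\in U_\nu$ and $Y_i<-\ell(2^\nu A)$.

Let $\hat S$ be the set of all certified points. Each list needs at most $m$ replacements, so the running time is polynomial in $m$ and $|\mathcal W|$.

**Theorem 3 (Optimal certification margin).**

*(i) For every $\theta$, with probability at least $1-\alpha$, the set $\hat S$ contains no violating point. If $W\in\mathcal W$ and $\theta_i\le-\varrho$ for all $i\in W$, where*

$$\varrho=\Lambda(\mathcal W)+2\ell(2A),$$

*then $\mathbb P(W\subset\hat S)\ge1-\alpha$.*

*(ii) Let all observations be independent and let $\alpha<1/2$. There is a constant $C_\alpha$, depending only on $\alpha$, such that no random set has both properties in (i) with a margin $0<\varrho\le\Lambda(\mathcal W)-C_\alpha$.*

For independent observations, fixed $\alpha$ and polynomially many windows, the optimal margin is therefore $\Lambda(\mathcal W)+O(\sqrt{\log\log m})$.

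Conditioning on a preliminary threshold is known from conditionalized Bonferroni procedures (Zhao et al., 2019; Ellis et al., 2020). Here it is combined with two facts about windows. A surviving window contains at most $D$ violating points with high probability, however large it is. Moreover, the exchange step leaves at most $M(2^\nu)$ points of any surviving window uncovered.

### 4.3 Consequences for Plug-in Tests

**Remark 1 (A single critical value is not enough).** Consider squares of side $r$ in a $2r\times2r$ grid with independent observations. Suppose that we reject when $\min_W\max_{i\in W}Y_i<-u$, for a deterministic $u$.

The $r+1$ squares along a diagonal have private corners, and their union contains no other window. Put $\theta=0$ at one such corner of each square. Let $\theta\to-\infty$ on the rest of the union and $\theta\to\infty$ outside it. The rejection probability tends to $1-\Phi(u)^{r+1}$, so level control forces $u\ge(1-o(1))\sqrt{\log m}$.

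Power against an isolated stable square then requires a margin of $(1+2^{-1/2}-o(1))\ell(m)$. This is a sample size factor of about $2.91$, instead of $3/2$. A simultaneous band, with $u\sim\ell(m)$, has factor 4.

**Remark 2 (The size of the family).** Since $NM(N)\le m$, we always have $\Lambda\le\sqrt2\,\ell(m)$. Some dependence on $|\mathcal W|$ in Theorem 3 is necessary. For all subsets of size $m/2$, certification includes exact support recovery, whose threshold is asymptotically $2\ell(m)$ (Butucea et al., 2018).

## 5 Proofs

The proofs in Section 5.1 use Theorem 3 and the following lemma. Both are proved in Section 5.2, independently of Section 5.1.

**Lemma 1.** *Consider an $N\times M$ array of independent normal variables with unit variance. Under $Q_0$, each row independently has mean $\varrho$ at one uniformly chosen position and mean zero elsewhere. Under $Q_1$, the same holds, except that one uniformly chosen row has mean zero throughout. If $c\ge1$ and $0<\varrho\le\ell(N)+\ell(M)-3c$, then*

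$$\mathrm{TV}(Q_0,Q_1)\le5e_c,\qquad e_c=2\Phi(-c)+e^{-c^2/4}.$$

### 5.1 Proofs of Section 3

By (5),

$$\lambda_n:=\frac{c_q\rho_n\sqrt{nh_n^q}}{\sigma}=\sqrt{\frac{2(1+\kappa)q\log n}{6+q}}\sim\sqrt{2(1+\kappa)q|\log h_n|}. \tag{7}$$

Let $\zeta$ be an even, smooth, compactly supported function with $0\le\zeta\le1$ and $\zeta=1$ on the unit ball. The first proposition is a version of the usual duality of optimal recovery.

**Proposition 1.** *We have $0<c_q<\infty$, and the following holds for every $\epsilon>0$.*

*(a) There is an even $\varphi\in C_c^\infty$ with $[\varphi]\le1$, $\varphi(0)=1$ and $\|\varphi\|_2\le(1+\epsilon)c_q$.*

*(b) There are $K\in C_c^\infty$ and $b_K\ge0$ such that $|\int Kf-f(0)|\le b_K[f]$ whenever $[f]<\infty$, and $b_K+c_q\|K\|_2\le1+\epsilon$.*

**Proof.** Taylor's formula and the equivalence of norms on quadratic polynomials give

$$|f(x)|+|\nabla f(x)|+\|\nabla^2f(x)\|\le C\big([f]+\|f\|_{L^2(|y-x|\le1)}\big). \tag{8}$$

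The gradient bound implies $c_q>0$, and a dilation of $\zeta$ shows $c_q<\infty$.

For (a), take a near-minimizer $f$ and replace it by its even part. By (8) and the product rule, $[f\zeta(\cdot/R)]\le1+C/R$. Mollification increases neither this seminorm nor the $L^2$-norm, and changes the value at zero arbitrarily little. If $g$ is the result, take $\varphi(x)=g(ax)/g(0)$ with a suitable $a$ close to 1.

For (b), define $c(R)$ like $c_q$, but with the norm $\|\cdot\|_R$ of $L^2(|x|\le R)$. By (8), the Arzelà–Ascoli theorem and Fatou's lemma, $c(R)\to c_q$. By homogeneity,

$$|f(0)|\le\max\{[f],\|f\|_R/c(R)\}.$$

Use the Hahn–Banach theorem to extend the functional $(f,f)\mapsto f(0)$ to all pairs $(f,g)$, dominated by the seminorm $\max\{[f],\|g\|_R/c(R)\}$. The extension has the form $F(f)+\int K_0g$, where $K_0$ is supported in $\{|x|\le R\}$, $|F(f)|\le b_0[f]$, and $b_0+c(R)\|K_0\|_2\le1$.

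Finally, convolve $K_0$ with an even, smooth, compactly supported kernel of width $\tau$ that reproduces quadratic polynomials. This increases $b_0$ by $O(\tau^3)$, and the convolution tends to $K_0$ in $L^2$ as $\tau\to0$. Choose $R$ large and then $\tau$ small. ∎

The next proposition bounds private parts. Its packing of positions together with slopes follows an idea from the approximation of convex bodies (Dudley, 1974).

**Proposition 2.** *In case (C), let $W_1,\dots,W_N$ be windows, and consider a cubic grid of mesh $\eta\le1$. There are at least $N/2$ indices whose private parts together meet at most*

$$C\big(N^{-p/(q-1)}\eta^{-q}+\eta^{1-q}\big)$$

*cells, where $C$ depends only on $W_0$.*

**Proof.** Suppose $W_0$ contains a ball of radius $2r$. Split the translation vectors into a bounded number of groups of diameter at most $r$. The windows of one group contain a common ball of radius $r$, whose center we take as the origin.

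Cover $\mathbb R^q$ by the $2q$ cones over the faces of $[-1,1]^q$. Consider the cone $\{\tau(y,1):\tau\ge0,\ y\in[-1,1]^{q-1}\}$, the others being analogous. In it, $W_j$ is given by $\tau\le f_j(y):=1/g_j(y,1)$, where $g_j$ is the gauge function of $W_j$. The $f_j$ are uniformly bounded and uniformly Lipschitz.

If $p>1$, then $\nabla g_j(x)=u/\langle u,x/g_j(x)\rangle$, where $u$ is the outer normal at $x/g_j(x)$. The denominator is at least $r$, so the $\nabla f_j$ are uniformly Hölder of order $p-1$. Put $v_j=\nabla f_j$ if $p>1$, and $v_j=0$ if $p=1$. In both cases,

$$|f_j(\tilde y)-f_j(y)-\langle v_j(y),\tilde y-y\rangle|\le C_1|\tilde y-y|^p. \tag{9}$$

Fix $t\in(0,1]$. Call $j$ *thick* in this cone if there is a $y_j$ with $f_j(y_j)\ge f_i(y_j)+t$ for all other $i$ in its group. Let $i\ne j$ be thick and put $\xi=|y_i-y_j|$. Adding the two defining inequalities and using (9) gives

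$$\langle v_j(y_j)-v_i(y_i),\,y_j-y_i\rangle\ge2t-2C_1\xi^p.$$

Set $z_j=y_j+av_j(y_j)$ with $a=(4C_1)^{-1}(t/(2C_1))^{(2-p)/p}$. Then

$$|z_j-z_i|^2\ge\xi^2+4at-4aC_1\xi^p\ge2at.$$

The last step is immediate if $C_1\xi^p\le t/2$. Otherwise it follows from $\xi^{2-p}\ge4aC_1$.

The $z_j$ thus lie in a bounded subset of $\mathbb R^{q-1}$ and are separated by a constant multiple of $t^{1/p}$. Over all groups and cones, at most $C_2t^{-(q-1)/p}$ indices are thick. Take $t=(2C_2/N)^{p/(q-1)}$. If $t>1$, then $N$ is bounded and the claim is trivial. Otherwise, at least $N/2$ indices are thick in no cone.

A private point $\tau(y,1)$ of such an index satisfies $F(y)-t<\tau\le F(y)$, where $F$ is the maximum of the $f_j$ over its group. These points therefore lie within $Ct$ of a bounded number of uniformly Lipschitz hypersurfaces. By a volume comparison, they meet at most $C(t+\eta)\eta^{-q}$ cells. ∎

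For the lower bound, large private parts are not enough. Under $H_0$, the windows outside the chosen list must be unstable too.

**Proposition 3.** *Let Assumption 1 hold and fix $R>0$. For all small $h$, there are windows $W_1,\dots,W_N$ and subsets $P_j$ of their private parts with the following properties.*

1. *Each $P_j$ contains $M$ disjoint balls of radius $Rh$.*
2. *Every window contained in the $Rh$-neighborhood of $U=\bigcup_jW_j$ contains some $P_j$.*
3. *As $h\to0$, $\ \ell(N)+\ell(M)\sim\sqrt{2(1+\kappa)q|\log h|}$.*

**Proof.** In case (A), take $N=1$ and a fixed closed cube $P_1$ in the interior of a window. Then $M\asymp h^{-q}$.

In case (B), put $w=\sqrt h$. Choose $k-1$ long intervals of length $(\delta-w)/(k-1)$ and $N\asymp1/w$ short intervals of length $w$, all at mutual distance at least $w$. Let $W_j$ consist of the long intervals and the $j$th short one, and let $P_j$ be the middle third of the latter. Then $N\asymp M\asymp h^{-1/2}$.

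A window in the $Rh$-neighborhood of $U$ must meet all $k-1$ long components to reach length $\delta$. These provide length at most $\delta-w+O(h)$. Its one remaining interval therefore lies in a short component and has length at least $w-O(h)$, so it contains some $P_j$.

In case (C), use the coordinates and constants of (4). Put

$$w=h^\gamma,\qquad\gamma=\frac{q}{q-1+p}\cdot\frac{q-1}{2q-2+p}.$$

Since $\gamma<1/2$, we have $h=o(w^p)$. Let $t_1,\dots,t_N$ be the points of $w\mathbb Z^{q-1}$ in a small fixed ball around zero. Define $W_j=W_0+(t_j,0)$ and

$$P_j=\{|y'-t_j|\le c_1w,\ -2c_2w^p\le y_q\le-c_2w^p\},$$

where $c_2=2^{-p-2}c$, and $c_1\in(0,1/2]$ satisfies $C(2c_1)^p\le c_2/2$. For $i\ne j$, points of $P_j$ have $|y'-t_i|\ge w/2$, so the outer inclusion in (4) gives $P_j\cap W_i=\emptyset$. The inner inclusion gives

$$P_j\subset W_0+t\quad\text{whenever}\quad|t'-t_j|\le c_1w,\ \ |t_q|\le c_2w^p/2, \tag{10}$$

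where $t=(t',t_q)$. In particular, $P_j\subset W_j$.

Suppose that $W_0+t$ lies within $Rh$ of $U$. The last coordinate has the same range on $U$ as on $W_0$, so the last coordinate of $t$ is $O(h)$. The point $t$ belongs to $W_0+t$, and hence lies within $O(h)$ of some $W_j$. By (4), $|t'-t_j|=O(h^{1/p})=o(w)$, and (10) proves property 2.

Finally, $N\asymp w^{1-q}$ and we can take $M\asymp w^{q-1+p}h^{-q}$. This gives

$$\log N\sim\frac{\kappa^2q}{1+\kappa}|\log h|,\qquad\log M\sim\frac{q}{1+\kappa}|\log h|,$$

and property 3 follows. ∎

**Proof of Theorem 1, lower bound.** Take $\varphi$ from Proposition 1. Since it is even and smooth, $\varphi(x)\ge1-2a|x|^2$ for all $x$ and some $a>0$. Define

$$\psi_0(x)=\big(\tfrac12-a|x|^2\big)\zeta(x/R')-\tfrac12\varphi(x),\qquad\psi_1=\psi_0+\varphi.$$

The third derivative of the first term vanishes for $|x|\le R'$ and is $O(1/R')$ elsewhere. For large $R'$, we therefore have

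$$[\psi_0],[\psi_1]\le\tfrac12,\qquad\psi_0\le0,\qquad\psi_1(0)=1.$$

Put $h=(1-\epsilon)^{1/3}h_n$ and $\rho=2Lh^3=(1-\epsilon)\rho_n$. Let $R$ be a large constant exceeding the support radii of $\psi_0$ and $\psi_1$. Apply Proposition 3, and let $x_{ji}$ be the centers of the balls in $P_j$.

Mollifying the indicator of the $Rh/2$-neighborhood of $U$ gives a smooth function $\omega$ with values in $[0,1]$. It equals 1 on $U$, vanishes outside the $Rh$-neighborhood, and satisfies $[\omega]\le C(Rh)^{-3}$, with $C$ depending only on $q$. For $\xi\in\{0,1\}^{N\times M}$, set

$$\mu_\xi=\Delta-\rho\omega+\rho\sum_{j,i}\psi_{\xi_{ji}}\big((\cdot-x_{ji})/h\big).$$

At each point, at most one term has a non-zero third derivative. Hence $[\mu_\xi]\le L$ if $R^3\ge2C$. Also $\mu_\xi=\Delta+O(\rho)$, so $\mu_\xi$ is positive and belongs to $\Sigma$ for large $n$.

Suppose each row of $\xi$ contains a one. By property 2, every window either leaves the $Rh$-neighborhood of $U$ or contains some $P_j$. In both cases it contains a point where $\mu_\xi=\Delta$, so $d_\infty\ge\Delta$. If instead row $j$ vanishes, then $\mu_\xi\le\Delta-\rho$ on $W_j$, so $d_\infty\le\Delta-\rho$.

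The functions $\varphi((\cdot-x_{ji})/h)$ are orthogonal. By sufficiency, the experiment reduces to independent $\mathcal N(\varrho\xi_{ji},1)$ variables with

$$\varrho=\rho\sqrt{nh^q}\,\|\varphi\|_2/\sigma\le(1-\epsilon^2)\lambda_n.$$

By (7) and property 3, $\ell(N)+\ell(M)-\varrho\to\infty$. Lemma 1 gives $R_n(\rho)\to1$. ∎

**Proof of Theorem 1, upper bound.** It suffices to treat the separation $(1+\epsilon)^3\rho_n$. By (8), the functions in $\Sigma$ are uniformly Lipschitz. Choose a $1/n$-net $\mathcal W_n\subset\mathcal W$ in Hausdorff distance with $|\mathcal W_n|\le n^C$. Under the alternative, some member of $\mathcal W_n$ has margin $(1+\epsilon)^3\rho_n-O(1/n)$.

*Step 1: two independent estimators.* Put $h=h_n$ and take $K$ from Proposition 1. With an independent Brownian sheet $B'$, the processes

$$X+\epsilon\sigma n^{-1/2}B'\qquad\text{and}\qquad X-\epsilon^{-1}\sigma n^{-1/2}B'$$

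are independent. Integrate $h^{-q}K((\cdot-x)/h)$ against them to obtain $\hat\mu(x)$ and $\tilde\mu(x)$, respectively. Their common mean $\bar\mu$ satisfies $|\bar\mu-\mu|\le b:=b_KLh^3$ on $I$. The standard deviation of $\hat\mu(x)$ is $s=\sqrt{1+\epsilon^2}\,\sigma\|K\|_2/\sqrt{nh^q}$. By (7),

$$2b+s\lambda_n\le(1+\epsilon)^2\rho_n,\qquad\rho_n\asymp s\sqrt{\log n}. \tag{11}$$

Let $e=\tilde\mu-\bar\mu$. The field $e(h\,\cdot)/s$ is the restriction of a fixed smooth stationary Gaussian field. Borell's inequality on unit cubes and a union bound show that

$$\sup_I\big(|e|+h|\nabla e|\big)\le s\log n$$

with probability tending to one, uniformly in $\mu$. We condition on $\tilde\mu$ and assume this event.

*Step 2: reduction to a finite set.* Define

$$E^-=\{x\in I:\tilde\mu(x)<\Delta-2s\log n\},\qquad E=\{x\in I:|\tilde\mu(x)-\Delta|\le2s\log n\}.$$

For large $n$, we have $\mu<\Delta$ on $E^-$ and $\mu>\Delta$ on $I\setminus(E^-\cup E)$.

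Partition $I$ into congruent cubic cells whose diameter is at most, and of the order of, $h/\log n$. On each cell, $e$ oscillates by at most $s$. The signal may vary much more, so we subdivide further. An *atom* is a non-empty intersection of a cell with $E\cap\{\lfloor\tilde\mu/s\rfloor=z\}$, for some $z\in\mathbb Z$. Each cell contains $O(\log n)$ atoms.

For an atom $T$ with level $z$ and cell center $x_T$, put

$$Y_T=z+2+\big(\hat\mu(x_T)-\tilde\mu(x_T)+b-\Delta\big)/s.$$

Conditionally, $Y_T\sim\mathcal N(\theta_T,1)$ with $s\theta_T=(z+2)s-e(x_T)+b-\Delta$. For every $x\in T$, it follows that

$$\mu(x)-\Delta\le s\theta_T\le\mu(x)-\Delta+2b+3s. \tag{12}$$

Classify the atoms by their level and by their cell coordinates modulo a sufficiently large integer of order $\log n$. Within a class, the kernels have disjoint supports. We are thus in the setting of Section 4, with $\chi=O(\log^{q+1}n)$ and the family

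$$\mathcal W'=\big\{\{T:T\cap W\ne\emptyset\}:W\in\mathcal W_n\big\}.$$

*Step 3: the bound $\Lambda(\mathcal W')\le(1+o(1))\lambda_n$.* Suppose $N$ members of $\mathcal W'$ each have at least $M\ge1$ private atoms. A private atom contains a private point of the corresponding window. Write $\lesssim$ for inequality up to a fixed power of $\log n$. Counting atoms gives $NM\lesssim h^{-q}$.

In case (A), $N$ is bounded. Indeed, among three intervals with a common point, one is covered by the other two, so $N\le2/\delta$ for intervals. This proves the bound in case (A). In the other cases we use the Cauchy–Schwarz inequality in the form

$$\big(\ell(N)+\ell(M)\big)^2\le2(1+a)\log\big(N^{1/a}M\big),\qquad a>0. \tag{13}$$

In case (B), take $a=1$. In case (C), we have $1/\kappa=1+p/(q-1)$, and Proposition 2 gives

$$N^{1/\kappa}M\lesssim h^{-q}\qquad\text{or}\qquad NM\lesssim h^{1-q}.$$

In the first situation, use (13) with $a=\kappa$. In the second, use $a=1$ together with $2(q-1)\le(1+\kappa)q$, which holds because $\kappa\ge(q-1)/(q+1)$.

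*Step 4: the test.* Apply Theorem 3 with $\alpha=1/\log n$, so that $\ell(2A)=O(\sqrt{\log\log n})$. Let $S^+$ be the union of $E^-$ and the certified atoms. By (12), $\mu<\Delta$ on $S^+$ with probability $1-o(1)$.

Now suppose that $\mu\le\Delta-(1+\epsilon)^3\rho_n+O(1/n)$ on some $W\in\mathcal W_n$. Then $W\subset E^-\cup E$. By (11), (12) and Step 3, all atoms meeting $W$ have the margin required in Theorem 3. Hence $W\subset S^+$ with probability $1-o(1)$.

Construct $S^-$ in the same way from $-X$, and reject if $S^+\cap S^-$ contains a member of $\mathcal W_n$. Both error probabilities tend to zero uniformly. ∎

**Proof of Theorem 2.** For the lower bound, repeat the construction above with the $x_{ji}$ at design points. All bumps then have the same squared Euclidean norm, which is $(1+o(1))nh\|\varphi\|_2^2$, and Lemma 1 applies as before.

For the upper bound, let $h=h_n$, $b=b_KLh^3$ and $s=\sigma\|K\|_2/\sqrt{nh}$, so that $2b+s\lambda_n\le(1+\epsilon)\rho_n$. Define

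$$\hat\mu(x)=\frac1h\int_0^1K\Big(\frac{y-x}h\Big)X_{\lceil ny\rceil,n}\,\mathrm dy,$$

and define $sG(x)$ by the same formula with $V_{i,n}$ in place of $X_{i,n}$. Integration by parts bounds the coupling error by $O_{\mathbb P}(n^{-4/7}/h)=o_{\mathbb P}(s)$. Therefore, uniformly over $I$ and $\Sigma$,

$$|\hat\mu-\mu|\le b+s|G|+o_{\mathbb P}(s). \tag{14}$$

By the Cauchy–Schwarz inequality, $G$ has variance at most 1, and $hG'$ and $h^2G''$ have bounded variances. Borell's inequality on intervals of length $h$ gives $\sup_Ih|G'|\le\log n$ with probability tending to one. We work on this event.

Put $w=(\log n)^{1/4}$ and $\nu_n=\lceil\log_2(1/h)\rceil$. Let $T\subset I$ be an interval of length at most $2^{-\nu}$, where $0\le\nu\le\nu_n$. A union bound over a grid of mesh $h/\log n$ gives

$$\sup_T|G|\le\ell(2^{\nu_n-\nu})+w/2, \tag{15}$$

except with probability $o(1/\log n)$, uniformly in $T$ and $\nu$.

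*Case (A).* Reject if $\sup_W|\hat\mu|<\Delta-b-sw$ for some window $W$. As in Heinrichs (2026b), a bounded number of deterministic points with $|\mu|\ge\Delta$ meets every unstable window. For intervals, cut $I$ into pieces of length at most $\delta$, and take the first and last such point in each piece. Since $w\to\infty$, the type I error vanishes by (14). By (15) with $T=I$, the power tends to one at a margin $2b+(1+o(1))s\lambda_n$.

*Case (B).* We use scale-dependent thresholds in the spirit of Dümbgen and Spokoiny (2001). Put

$$\Delta_\nu=\Delta-b-s\big(\ell(2^\nu)+w\big).$$

Certify a closed dyadic subinterval $T$ of $I$, of generation $\nu\le\nu_n$, if $\sup_T|\hat\mu|<\Delta_\nu$. Also certify each point $x$ with $|\hat\mu(x)|<\Delta_{\nu_n}$. Reject if the certified set contains a window.

By (14) and (15) with $T=I$, the pointwise rule makes no error with probability tending to one. For the dyadic rule, fix one point with $|\mu|\ge\Delta$ in each dyadic interval that has one. The probability that $|G|>\ell(2^\nu)+w/2$ at one of these points, with $\nu$ its generation, is at most $(\nu_n+1)e^{-w^2/8}\to0$. Hence the type I error vanishes.

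Every window is a union of $O(\log n)$ dyadic intervals and at most $2k$ further intervals of length at most $2^{-\nu_n}$. Apply (15) to each of them. With probability tending to one, all are certified if the margin is at least

$$2b+s\max_{\nu}\big\{\ell(2^\nu)+\ell(2^{\nu_n-\nu})+2w\big\}=2b+(1+o(1))s\lambda_n.$$

Since $\epsilon$ was arbitrary, the theorem follows. ∎

### 5.2 Proofs of Section 4

**Proof of Theorem 3 (i).** Passing to traces increases neither $|\mathcal W|$ nor $M(N)$. It therefore suffices to treat one class and to bound each error probability by $\alpha'=\alpha/\chi$.

*Validity.* Each violating point has a negative observation with probability at most $1/2$. Thus, except with probability $|\mathcal W|2^{-D}=\alpha'/2$, every member of $\mathcal F$ contains at most $D$ violating points. On this event, $U_\nu$ contains at most $2^\nu D$ of them.

Condition on the signs of the observations in the class. They determine this event and all $U_\nu$. For $\theta_i\ge0$ and $u\ge0$,

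$$\mathbb P(Y_i<-u)=\int_{\theta_i}^\infty\frac{e^{-(x+u)^2/2}}{\sqrt{2\pi}}\,\mathrm dx\le e^{-u^2/2}\,\mathbb P(Y_i<0).$$

By independence, the conditional probability of certifying a violating point is at most

$$\sum_{\nu=0}^J\frac{2^\nu D}{2^\nu A}=\frac{\alpha'}2.$$

*Covering.* Let $P_j$ be the private parts in the final list of length $2^\nu$, and let $W\in\mathcal F$. Replacing entry $j$ by $W$ gives a union that contains $(U_\nu\setminus P_j)\cup(W\setminus U_\nu)$. No replacement increases the size, so $|W\setminus U_\nu|\le|P_j|$ for every $j$. Consequently,

$$|W\setminus U_\nu|\le M(2^\nu)\qquad\text{for all }W\in\mathcal F. \tag{16}$$

Since $2^J>m$, we have $M(2^J)=0$, and thus $W\subset U_J$.

*Power.* Let $W$ be non-empty with $\theta\le-\varrho$ on $W$. As $\varrho\ge\ell(M(1))+\ell(2A)$,

$$\mathbb P(W\notin\mathcal F)\le M(1)e^{-\varrho^2/2}\le1/(2A).$$

Condition on signs for which $W\in\mathcal F$. Let $T_\nu$ consist of the points of $W$ that belong to $U_\nu$ but to no earlier union. These sets partition $W$. With $N_\nu=\lceil2^{\nu-1}\rceil$, we have $|T_\nu|\le M(N_\nu)$, by (16) for $\nu\ge1$ and trivially for $\nu=0$.

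If $T_\nu\ne\emptyset$, then (6) and $\ell(xy)\le\ell(x)+\ell(y)$ give

$$\varrho-\ell(2^\nu A)\ge\ell(M(N_\nu))+\ell(2A)\ge\ell\big(2A\,M(N_\nu)\big).$$

Conditioning on $Y_i<0$ makes $Y_i$ stochastically smaller. Hence some point of $T_\nu$ fails its threshold with conditional probability at most $1/(2A)$. The total failure probability is at most $(J+2)/(2A)\le\alpha'$. ∎

**Proof of Lemma 1.** For independent copies $\xi_1,\dots,\xi_r$ of an integrable variable $\xi\ge0$, truncation at $T$ gives

$$\mathbb E\Big|\frac1r\sum_i\xi_i-\mathbb E\xi\Big|\le2\,\mathbb E[\xi;\xi>T]+\sqrt{T\,\mathbb E\xi/r}. \tag{17}$$

Let $\pi_0$ be the law of a row $(Z_1,\dots,Z_M)$ with mean zero, and let $\pi_1$ be the law of a row with a random spike. Their likelihood ratio is

$$\mathcal L=\frac{\mathrm d\pi_1}{\mathrm d\pi_0}=\frac1M\sum_ie^{\varrho Z_i-\varrho^2/2}.$$

Let $0<a\le\ell(M)-c$. Under $\pi_0$, consider either

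$$\xi_i=e^{aZ_i-a^2/2}\qquad\text{or}\qquad\xi_i=e^{aZ_i-a^2/2}\,\mathbf 1\{Z_i\ge a\},$$

with means 1 and $1/2$, respectively. For $T=e^{a\ell(M)-a^2/2}$, we have $\mathbb E[\xi;\xi>T]\le\Phi(-c)$ and $T/M\le e^{-c^2/2}$. For both choices, the bound (17) with $r=M$ is therefore at most $e_c$.

If $\varrho\le\ell(M)-c$, the first choice with $a=\varrho$ gives $\mathrm{TV}(Q_0,Q_1)\le\mathrm{TV}(\pi_0,\pi_1)\le e_c$. This is the classical argument for one hidden spike (see Dümbgen and Spokoiny, 2001).

Otherwise, we claim that

$$\pi_0\big(\mathcal L<\tfrac14e^{-t^2/2}\big)\le4e_c\qquad\text{for some }t\in[0,\ell(N)-c]. \tag{18}$$

If $\ell(M)>c$, put $a=\ell(M)-c$ and $t=\varrho-a$. On $\{Z_i\ge a\}$,

$$e^{\varrho Z_i-\varrho^2/2}\ge e^{-t^2/2}e^{aZ_i-a^2/2}.$$

The second choice of $\xi_i$ and Markov's inequality now give (18).

If $\ell(M)\le c$, put $t=\varrho+c$. By Jensen's inequality, $\mathcal L\ge e^{\varrho\bar Z-\varrho^2/2}$, where $\bar Z$ is the row average. This is at least $e^{-t^2/2}$ unless $\bar Z<-c$, an event of probability at most $\Phi(-c)$. Again (18) holds.

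Finally, $\mathrm dQ_1/\mathrm dQ_0=N^{-1}\sum_j1/\mathcal L_j$, where $\mathcal L_j$ is the likelihood ratio of row $j$. Under $Q_0=\pi_1^{\otimes N}$, the summands are independent with mean 1. Put $T=4e^{t^2/2}\le4Ne^{-c^2/2}$. By (18),

$$\mathbb E_{\pi_1}[1/\mathcal L;\,1/\mathcal L>T]=\pi_0(\mathcal L<1/T)\le4e_c.$$

Now (17) with $r=N$ yields $2\,\mathrm{TV}(Q_0,Q_1)\le8e_c+2e^{-c^2/4}\le10e_c$. ∎

**Proof of Theorem 3 (ii).** Choose windows $W_1,\dots,W_N$ attaining (6), and select $M=M(N)$ private points in each. Set $\theta=-\varrho$ everywhere, and add spikes of height $\varrho$ on the selected points as in Lemma 1.

Suppose a random set $S$ has both properties in (i), and consider the event that $S$ contains some $W_j$. Under $Q_0$, every $W_j$ contains a violating point, so the event has probability at most $\alpha$. Under $Q_1$, one $W_j$ has margin $\varrho$, so the event has probability at least $1-\alpha$. Hence $\mathrm{TV}(Q_0,Q_1)\ge1-2\alpha$. This contradicts Lemma 1 if $C_\alpha=3c$, with $c\ge1$ so large that $5e_c<1-2\alpha$. ∎

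## References

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. *Annals of Statistics* 38.

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Transactions on Information Theory* 51.

Bücher, A., Dette, H. and Heinrichs, F. (2021). Are deviations in a gradually varying mean relevant? A testing approach based on sup-norm estimators. *Annals of Statistics* 49.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* 46.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probability Theory and Related Fields* 99.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

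Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29.

Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics* 21.

Hanneke, S. and Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research* 16.

Heinrichs, F. (2026a). Testing for stable intervals in non-stationary time series. arXiv:2608.24194.

Heinrichs, F. (2026b). Sequential detection of stable intervals and relevant changes in nonstationary time series. arXiv:2612.01962.

Lepski, O. V. (1993). Estimation of the maximum of a nonparametric signal to within a constant. *Theory of Probability and Its Applications* 38.

Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probability Theory and Related Fields* 117.

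Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli* 29. Theorem numbering as in arXiv:2203.03237.

Reeve, H. W. J., Cannings, T. I. and Samworth, R. J. (2023). Optimal subgroup selection. *Annals of Statistics* 51.

Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *Journal of the American Statistical Association* 114.
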